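# A Short Proof of the Recovery Guarantee for Restarted Conjugate Gradient Iterative Hard Thresholding

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the theorem of Blanchard, Tanner and Wei that restarted Conjugate Gradient Iterative Hard Thresholding (CGIHT) stably recovers every $k$-sparse vector when the restricted isometry constants of order $3k$ are sufficiently small. Each update is a gradient step plus a multiple of the previous update. Two orthogonality relations show that this multiple is quadratically small in the restricted isometry constants, and a direct induction completes the proof. The resulting hypothesis is weaker than the original one, and the rate and noise constant are no larger. If the constants of order $3k$ are at most $\delta$, it suffices that $\delta<0.175$, where the original condition gives about $0.083$.

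*Keywords:* Compressed Sensing, Hard Thresholding, Conjugate Gradient Method, Heavy Ball Method, Restricted Isometry Constants

## 1. Introduction

Compressed sensing seeks to recover a vector $x\in\mathbb R^n$ with at most $k$ nonzero entries from $m<n$ measurements $y=Ax+e$, where $e$ is an unknown error. Hard thresholding algorithms [2, 3] approach the problem

$$\min_{z\in\mathbb R^n}\|y-Az\|\quad\text{subject to}\quad\|z\|_0\le k\tag{1.1}$$

by moving along a descent direction and then discarding all but the $k$ largest entries. When the direction is the negative gradient, a brief argument of Foucart [5] gives a recovery guarantee.

The CGIHT algorithms of Blanchard, Tanner and Wei [1] use conjugate gradient directions instead. The main theorem of [1], Thm. 2.2 there, concerns the variant that restarts whenever the support changes. Its difficulty is that the search direction contains every residual since the last restart, including the entries that thresholding discarded.

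We show that these residuals need not be tracked. The previous update already contains them, and it enters the current update with a very small coefficient. Sec. 2 states the results and relates them to earlier work, and Sec. 3 contains the proofs.

## 2. Main Contributions: recovery guarantees for CGIHT

### 2.1 *CGIHT restarted for compressed sensing*

Norms of vectors are Euclidean, and $P_S$ sets to zero the entries outside $S$. A *principal support* of $w$ is a set of $k$ indices carrying its entries of largest magnitude. We abbreviate $P_l=P_{T_l}$.

---

**Algorithm 1** CGIHT restarted [1, Alg. 2]

**Initialization:** $T_{-1}=\emptyset$, $p_{-1}=0$, $T_0$ is a principal support of $A^*y$, and $x_0=P_0A^*y$.

**Iteration:** For $l=0,1,2,\dots$

1. $r_l=A^*(y-Ax_l)$
2. $\beta_l=0$ if $T_l\ne T_{l-1}$, and $\beta_l=\|P_lr_l\|^2/\|P_lr_{l-1}\|^2$ otherwise
3. $p_l=r_l+\beta_lp_{l-1}$
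4. $\alpha_l=\|P_lr_l\|^2/\|AP_lp_l\|^2$
5. $w_l=x_l+\alpha_lp_l$
6. $T_{l+1}$ is a principal support of $w_l$, and $x_{l+1}=P_{l+1}w_l$

---

The stepsize is $0/0$ when $P_lr_l=0$. All statements below concern the iterates for as long as they are defined.

**Definition 2.1.** The *restricted isometry constants* (RICs) $L_s,U_s$ of $A$ are the smallest nonnegative numbers such that

$$(1-L_s)\|v\|^2\le\|Av\|^2\le(1+U_s)\|v\|^2\qquad\text{whenever }\|v\|_0\le s.$$

We assume $L_k<1$ throughout and put

$$\varepsilon=\frac{U_k+L_k}{1-L_k},\qquad\lambda=\frac{U_{3k}+L_{3k}}{1-L_k},\qquad\xi=\frac{2(1+U_{2k})^{1/2}}{1-L_k}.$$

The RICs are nondecreasing in $s$, so $0\le\varepsilon\le\lambda$.

**Theorem 2.2** (Recovery guarantee for CGIHT restarted, Alg. 1). *Let $y=Ax+e$ with $\|x\|_0\le k$. If*

$$\nu:=2\lambda+\tfrac14\varepsilon(1+\varepsilon)<1,$$

*then the iterates of Alg. 1 satisfy*

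$$\|x_l-x\|\le\nu^l\|x_0-x\|+\frac{\xi}{1-\nu}\|e\|.\tag{2.1}$$

This contains the main theorem of [1], with all of its constants.

**Corollary 2.3** ([1, Thm. 2.2]). *Let $y=Ax+e$ with $\|x\|_0\le k$, and put*

$$\tau_1=2\lambda+\varepsilon(1+\varepsilon),\qquad\tau_2=2\,\frac{1-L_{3k}}{1-L_k}\,\varepsilon(1+\varepsilon),\qquad\mu=\tfrac12\Big(\tau_1+\sqrt{\tau_1^2+4\tau_2}\Big).$$

*If*

$$\frac{(L_{3k}+U_{3k})(5-2L_k+3U_k)}{(1-L_k)^2}<1,\tag{2.2}$$

*then $\mu<1$ and the iterates of Alg. 1 satisfy*

$$\|x_l-x\|\le\mu^l\|x_0-x\|+\frac{\xi}{1-\mu}\|e\|.$$

For comparison, suppose that all the RICs involved equal $\delta$. Then (2.2) requires $\delta<\sqrt{37}-6\approx0.083$, whereas $\nu<1$ requires $\delta<(13-\sqrt{97})/18\approx0.175$. As $\delta\to0$, we have $\mu\sim2\sqrt\delta$ and $\nu\sim\frac92\delta$.

### 2.2 *CGIHT projected for compressed sensing and matrix completion*

The other two guarantees in [1] concern a projected variant. They are not used in the proof of Thm. 2.2, but they follow quickly from the same lemmas, so we include them.

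One notation serves for both vectors and matrices. In the matrix setting, $x$ has rank at most $k$, the map $A$ is linear, and matrices carry the Frobenius norm. The RICs are taken over matrices of rank at most $s$. A support $S$ is a subspace of the space of columns, $P_S$ projects each column orthogonally onto $S$, and a principal support is spanned by $k$ leading left singular vectors.

---

**Algorithm 2** CGIHT projected [1, Algs. 3 and 5]

**Initialization:** Choose $\theta$, take $T_0,x_0,r_0$ as in Alg. 1, and set $p_0=r_0$.

**Iteration:** For $l=0,1,2,\dots$, call step $l$ a *restart* if $\|r_l-P_lp_l\|>\theta\|P_lr_l\|$.

1. At a restart, $\alpha_l=\|P_lr_l\|^2/\|AP_lr_l\|^2$ and $w_l=x_l+\alpha_lr_l$. Otherwise, $\alpha_l=\|P_lr_l\|^2/\|AP_lp_l\|^2$ and $w_l=x_l+\alpha_lP_lp_l$.
2. $T_{l+1}$ is a principal support of $w_l$, $x_{l+1}=P_{l+1}w_l$, and $r_{l+1}=A^*(y-Ax_{l+1})$.
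3. At a restart, $p_{l+1}=r_{l+1}$. Otherwise, $p_{l+1}=r_{l+1}+\beta_{l+1}P_{l+1}p_l$ with $\beta_{l+1}=\|P_{l+1}r_{l+1}\|^2/\|P_{l+1}r_l\|^2$.

---

As is implicit in [1], a step of Alg. 2 that is not a restart keeps $T_{l+1}=T_l$. This only breaks a tie, since it is automatic unless $w_l$ has fewer than $k$ nonzeros or rank less than $k$.

**Theorem 2.4** (Recovery guarantee for CGIHT projected, Alg. 2; [1, Thms. 2.3 and 2.5]). *Let $y=Ax+e$, where $x$ is a $k$-sparse vector or a matrix of rank at most $k$. For $c\ge0$ put*

$$\mu_c=2(1+c)\lambda,\qquad\theta_0=c\,\frac{U_{3k}+L_{3k}}{1+U_{2k}}.$$

*If $\mu_c<1$ and $\theta\le\theta_0$, then the iterates of Alg. 2, with ties broken as above, satisfy*

$$\|x_l-x\|\le\mu_c^l\|x_0-x\|+\frac{(1+\theta_0)\xi}{1-\mu_c}\|e\|.$$

### 2.3 *Discussion and prior art*

The proof of Cor. 2.3 in [1, Sec. 4.1] bounds $\beta_l$ by expanding the residual in earlier search directions. It then writes $p_l$ as a weighted sum of all earlier residuals and majorizes the errors by an auxiliary sequence with unbounded memory. Differencing that sequence gives a three term recurrence, which is solved in a separate lemma. We know of no simpler proof in the literature. The later guarantee for restarted Riemannian conjugate gradients in [14] has a rate of the same form as $\mu$.

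The proof below needs no bound on $\beta_l$, no sum over past residuals and no recurrence lemma. These are replaced by the identity (3.2) and the one-line estimate (3.6).

Several ingredients are known.

- Lem. 3.1 is Foucart's argument [5], which is also the starting point in [1].
- The orthogonality relations (3.4) are due to Hestenes and Stiefel [7], and their consequence (3.5) appears in [1, Lem. 4.2].
- It is classical that conjugate gradients can be written as Polyak's heavy ball method [11] with varying parameters; see [6] for a recent related account.
- Estimate (3.6) uses the fact that a near isometry nearly preserves orthogonality, as in Candès [4] and in Wielandt's inequality.

Hard thresholding with prescribed momentum is analysed through two step recurrences in [9, 13]. Closer to our setting are [8, 10], where the momentum is not thresholded and is controlled by a $2\times2$ system involving its $2k$ largest entries. In [10] the parameters are tuned from eigenvalue estimates, and the tuned momentum is bounded by the square of an RIC. These works do not treat the conjugate gradient parameters of Alg. 1. Our contribution is to bound the momentum that those parameters produce and to combine this bound with an induction on the error before thresholding.

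## 3. Proof of main results

### 3.1 *Proof of Theorem 2.2: CGIHT restarted, Alg. 1*

Since $\alpha_{l-1}p_{l-1}=w_{l-1}-x_{l-1}$, Steps 3 and 5 of Alg. 1 say that

$$w_0=x_0+\alpha_0r_0\tag{3.1}$$

and, for $l\ge1$,

$$w_l=x_l+\alpha_lr_l+\gamma_l(w_{l-1}-x_{l-1}),\qquad\gamma_l:=\frac{\alpha_l\beta_l}{\alpha_{l-1}}.\tag{3.2}$$

Lem. 3.1 handles the gradient step $x_l+\alpha_lr_l$, Lem. 3.2 shows that $\gamma_l$ is small, and an induction combines them.

If $|S|\le s$, the eigenvalues of $P_SA^*AP_S$ on the range of $P_S$ lie in $[1-L_s,1+U_s]$. Hence, for every real $t$,

$$\|AP_S\|^2\le1+U_s,\qquad\|P_S(tI-A^*A)P_S\|\le\max\{1+U_s-t,\ t-1+L_s\}.\tag{3.3}$$

Let $T$ be the support of $x$. We measure the error before thresholding in the seminorm

$$N(v)=\max_{|S|\le k}\|P_{S\cup T}\,v\|\le\|v\|.$$

**Lemma 3.1.** (i) *If $S$ is a principal support of $w$, then $\|P_Sw-x\|\le2N(w-x)$.*

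(ii) *If $u$ is $k$-sparse and $1-L_k\le1/\alpha\le1+U_k$, then*

$$2N\big(u+\alpha A^*(y-Au)-x\big)\le2\lambda\|u-x\|+\xi\|e\|.$$

*Proof.* (i) Put $Q=S\cup T$. As $P_Sw$ is a nearest $k$-sparse vector to $w$, we have $\|P_Sw-w\|\le\|x-w\|$. Both $P_Sw$ and $x$ vanish outside $Q$, so $\|P_Sw-P_Qw\|\le\|x-P_Qw\|$. The triangle inequality gives $\|P_Sw-x\|\le2\|P_Q(w-x)\|$.

(ii) Let $|S|\le k$, $Q=S\cup T$ and $R=Q\cup\operatorname{supp}(u)$, so that $|Q|\le2k$ and $|R|\le3k$. Then

$$P_Q\big(u+\alpha A^*(y-Au)-x\big)=\alpha P_QP_R(\alpha^{-1}I-A^*A)P_R(u-x)+\alpha(AP_Q)^*e.$$

By (3.3), the norm is at most $\alpha(U_{3k}+L_{3k})\|u-x\|+\alpha(1+U_{2k})^{1/2}\|e\|$. Now use $\alpha\le1/(1-L_k)$. ∎

**Lemma 3.2.** *In Alg. 1, $1-L_k\le1/\alpha_l\le1+U_k$ for $l\ge0$, and $0\le\gamma_l\le\varepsilon^2/4$ for $l\ge1$.*

*Proof.* Put $g=P_lr_l$, $q=P_lp_l$ and $d=q-g$. We drop the index $l$ and use a prime for the index $l-1$. We first verify by induction on $l$ the conjugate gradient relations

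$$\langle g,d\rangle=0,\qquad\langle Aq,Ad\rangle=0.\tag{3.4}$$

If $T_l\ne T_{l-1}$, which includes $l=0$, then $d=0$. Otherwise $d=\beta q'$ with $\beta=\|g\|^2/\|g'\|^2$, and $x_l=x_{l-1}+\alpha'q'$. Therefore

$$\langle g'-g,v\rangle=\alpha'\langle Aq',Av\rangle\qquad\text{for all }v\text{ supported on }T_l.$$

The induction hypothesis and the definition of $\alpha'$ give

$$\langle g',q'\rangle=\|g'\|^2=\alpha'\|Aq'\|^2=\alpha'\langle Aq',Ag'\rangle.$$

So the choices $v=q'$ and $v=g'$ yield $\langle g,q'\rangle=\langle g,g'\rangle=0$. The choice $v=q=g+\beta q'$ then yields $\alpha'\langle Aq',Aq\rangle=\beta\|g'\|^2-\|g\|^2=0$. This proves (3.4).

By (3.4) and Pythagoras' theorem, $\|g\|\le\|q\|$ and $\|Aq\|\le\|Ag\|$. Hence

$$(1-L_k)\|g\|^2\le\|Aq\|^2\le(1+U_k)\|g\|^2,\tag{3.5}$$

which is the bound on $1/\alpha$.

If $T_l\ne T_{l-1}$, then $\gamma=0$. Otherwise $\alpha/\alpha'=\beta\|Aq'\|^2/\|Aq\|^2$, so that $\gamma=\|Ad\|^2/\|Aq\|^2$. Take $t=1+\frac12(U_k-L_k)$. Using (3.4), then (3.3), and finally (3.5) with $(1-L_k)\|d\|^2\le\|Ad\|^2$, we obtain

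$$\|Ad\|^2=-\langle Ad,Ag\rangle=\langle d,(tI-A^*A)g\rangle\le\frac{U_k+L_k}{2}\|d\|\,\|g\|\le\frac\varepsilon2\|Ad\|\,\|Aq\|.\tag{3.6}$$

Thus $\gamma\le\varepsilon^2/4$. ∎

*Proof of Theorem 2.2.* Let $B_l$ be the right side of (2.1), so that $\|x_0-x\|\le B_0$ and $B_{l+1}=\nu B_l+\xi\|e\|$. We show by induction on $l\ge0$ that

$$\|x_{l+1}-x\|\le2N(w_l-x)\le B_{l+1}.$$

The first inequality is Lem. 3.1(i). For $l=0$, the second follows from (3.1), the two lemmas and $2\lambda\le\nu$. For $l\ge1$, (3.2) gives

$$w_l-x=(x_l+\alpha_lr_l-x)+\gamma_l(w_{l-1}-x)-\gamma_l(x_{l-1}-x).$$

By the two lemmas and the induction hypothesis,

$$2N(w_l-x)\le2\lambda B_l+\xi\|e\|+\tfrac14\varepsilon^2B_l+\tfrac12\varepsilon^2B_{l-1}.$$

Since $2\varepsilon B_{l-1}\le\nu B_{l-1}\le B_l$, the last term is at most $\frac14\varepsilon B_l$. The sum is therefore at most $\nu B_l+\xi\|e\|=B_{l+1}$. ∎

*Proof of Corollary 2.3.* The left side of (2.2) equals $\lambda(5+3\varepsilon)$. Since $0\le\tau_2\le2\varepsilon(1+\varepsilon)$ and $\varepsilon\le\lambda$, we have $\tau_1+\tau_2\le\lambda(5+3\varepsilon)<1$. Hence $\tau_1^2+4\tau_2<(2-\tau_1)^2$, and so $\mu<1$. Finally $\nu\le\tau_1\le\mu$, and the right side of (2.1) is nondecreasing in $\nu\in[0,1)$. ∎

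The row sparse extension noted in [1] has the same proof, with Frobenius inner products. Indeed, (3.3) applies column by column, and keeping the $k$ rows of largest norm gives a nearest matrix with at most $k$ nonzero rows.

### 3.2 *Proof of Theorem 2.4: CGIHT projected, Alg. 2*

This argument is essentially that of [1, Sec. 4.2], with its two cases merged.

*Proof of Theorem 2.4.* In the matrix setting, read dimension for cardinality, sum for union and column space for support. Then (3.3) and Lem. 3.1 hold with the same proofs, the nearest point property being the Eckart–Young theorem.

Define $g,q,d$ as in Lem. 3.2. If $l=0$ or step $l-1$ was a restart, then $d=0$. Otherwise $T_l=T_{l-1}$, $x_l=x_{l-1}+\alpha'q'$ and $d=\beta q'$, with $\alpha'$ and $\beta$ given by the same formulae as before. The proof of (3.4) and (3.5) used nothing else, so both hold. Thus $1-L_k\le1/\alpha_l\le1+U_k$ when step $l$ is not a restart. At a restart, the same bounds follow from Def. 2.1.

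Write $w_l=x_l+\alpha_lr_l+\alpha_lh$, where $h=0$ at a restart and $h=q-r_l$ otherwise. In either case the restart test and (3.3) give

$$\|h\|\le\theta_0\|P_lr_l\|\le\theta_0\Big((1+U_{2k})\|x_l-x\|+(1+U_{2k})^{1/2}\|e\|\Big).$$

Hence $2\alpha_l\|h\|\le2c\lambda\|x_l-x\|+\theta_0\xi\|e\|$. By Lem. 3.1,

$$\|x_{l+1}-x\|\le2N(w_l-x)\le\mu_c\|x_l-x\|+(1+\theta_0)\xi\|e\|.$$

Iterating this inequality proves the theorem. ∎

## 4. Conclusion and future directions

Restarted CGIHT is a thresholded gradient method with momentum at most $\varepsilon^2/4$. Under the hypothesis $\nu<1$, that momentum adds only $\varepsilon(1+\varepsilon)/4$ to the rate $2\lambda$ obtained for a plain gradient step. We have not optimized the constants; for instance, the factor $2$ in Lem. 3.1(i) can be lowered [12, 15].

Restarting is used only to ensure that $d=0$ when the support changes, which starts the induction for (3.4). The argument does not cover the variants without restarting [1, Algs. 1 and 4]. Extending it would require control of the stepsize and momentum across a change of support.

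## References

[1] BLANCHARD, J. D., TANNER, J. & WEI, K. (2015) CGIHT: Conjugate gradient iterative hard thresholding for compressed sensing and matrix completion. *Inf. Inference*, **4**(4), 289–327.

[2] BLUMENSATH, T. & DAVIES, M. E. (2009) Iterative hard thresholding for compressed sensing. *Appl. Comput. Harmon. Anal.*, **27**(3), 265–274.

[3] BLUMENSATH, T. & DAVIES, M. E. (2010) Normalized iterative hard thresholding: Guaranteed stability and performance. *IEEE J. Sel. Top. Signal Process.*, **4**(2), 298–309.

[4] CANDÈS, E. J. (2008) The restricted isometry property and its implications for compressed sensing. *C. R. Math.*, **346**(9–10), 589–592.

[5] FOUCART, S. (2012) Sparse recovery algorithms: Sufficient conditions in terms of restricted isometry constants. In *Approximation Theory XIII: San Antonio 2010*, pp. 65–77. Springer.

[6] GOUJAUD, B., TAYLOR, A. & DIEULEVEUT, A. (2024) Quadratic minimization: from conjugate gradient to an adaptive Polyak's momentum method with Polyak step-sizes. *Open J. Math. Optim.*, **5**, article 9.

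[7] HESTENES, M. R. & STIEFEL, E. (1952) Methods of conjugate gradients for solving linear systems. *J. Res. Nat. Bur. Standards*, **49**, 409–436.

[8] JIN, W. & XIE, L.-J. (2025) Momentum-based iterative hard thresholding algorithm for sparse signal recovery. *IEEE Signal Process. Lett.*, **32**, 1346–1350.

[9] KHANNA, R. & KYRILLIDIS, A. (2017) IHT dies hard: Provable accelerated iterative hard thresholding. arXiv:1712.09379.

[10] MUKHOPADHYAY, S. & MUKHERJEE, D. (2026) Consecutive support matching induced parameter tuning accelerates momentum iterative hard thresholding. arXiv:2606.09382.

[11] POLYAK, B. T. (1964) Some methods of speeding up the convergence of iteration methods. *USSR Comput. Math. Math. Phys.*, **4**(5), 1–17.

[12] SHEN, J. & LI, P. (2018) A tight bound of hard thresholding. *J. Mach. Learn. Res.*, **18**(208), 1–42.

[13] SUN, Z.-F., ZHOU, J.-C., ZHAO, Y.-B. & MENG, N. (2023) Heavy-ball-based hard thresholding algorithms for sparse signal recovery. *J. Comput. Appl. Math.*, **430**, 115264.

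[14] WEI, K., CAI, J.-F., CHAN, T. F. & LEUNG, S. (2015) Guarantees of Riemannian optimization for low rank matrix recovery. arXiv:1511.01562.

[15] ZHAO, Y.-B. & LUO, Z.-Q. (2020) Improved RIP-based bounds for guaranteed performance of two compressed sensing algorithms. arXiv:2007.01451.
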